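\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\scites}{\mathrm{sumCite}}
\newcommand{\ucites}{\mathrm{unionCite}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Lin}{\textsc{Linear}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\hindM}{\textsc{H-Index Manipulation}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}

\title{H-Index Manipulation by Merging Articles:\\ Getting Below $2^c$ for Summed Citations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging articles in a publication profile can raise its H-index. For the citation measures $\scites$ and $\ucites$, van Bevern et al.\ decide in $O(3^c(n+m))$ time whether a given H-index can be reached. Here $n+m$ is the input size and $c$ bounds the component size of the graph of permitted merges. Standard subset convolution lowers the base to~$2$. For $\scites$, we beat this by a superpolynomial factor: we give a deterministic algorithm with running time $2^{c-\Omega(c^{2/5}/\log^8c)}\cdot(n+m)$, for arbitrary components, citation counts, and targets. The same method computes the chromatic number of every $c$-vertex graph in $2^{c-\Omega(c^{2/5}/\log^8c)}$ time. One case of the proof uses a theorem on ring-valued constraint satisfaction from a recent preprint of Gaspers. For $\ucites$, we obtain only the standard bound $2^cc^{O(1)}(n+m)$.
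\end{abstract}

\section{Introduction}

The H-index of a researcher is the largest number~$h$ such that $h$ of their articles are cited at least $h$ times each~\cite{Hir05}. Google Scholar lets the owner of a profile merge entries, so that several versions of one article are counted together. This operation can also turn a few rarely cited articles into one that counts towards the H-index.

De Keijzer and Apt~\cite{KA13} showed that finding the best merges is strongly NP-hard. Van Bevern, Komusiewicz, Niedermeier, Sorge, and Walsh~\cite{BKNSW16} added a compatibility graph, which says which articles may be merged. Their main algorithm~\cite[Theorem~1]{BKNSW16} takes $O(3^c(n+m))$ time if the components of this graph have at most $c$ vertices. It is a dynamic program over the subsets of a component, and known techniques~\cite{BHKK07,BHK09} make it spend only polynomial time per subset. To gain more, one has to avoid almost all of the $2^c$ subsets. We contribute the following.

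\begin{enumerate}
\item When the citations of merged articles are summed, we reduce the dependence on~$c$ to $2^{c-\Omega(c^{2/5}/\log^8c)}$ and keep the dependence on the input size linear.
\item We derive this from a result on partitioning a vertex-weighted graph into independent sets. That result also applies to the chromatic number, with no bound on the degrees or on the number of colors.
\end{enumerate}

\paragraph{Related work}
Later studies of citation manipulation consider other indices~\cite{PE16,Yan26} and the undoing of merges~\cite{BKM16}. To our knowledge, none of them improves the dependence on~$c$.

For partitioning problems on $c$ elements, running times below $2^c$ are known under various restrictions. Koivisto~\cite{Koi09} treats parts of bounded size, and Nederlof~\cite{Ned16} treats set covers with linearly many sets. Nederlof et al.~\cite{NPSW21} treat \textsc{Bin Packing} with a fixed number of bins. For coloring, such algorithms exist for bounded degree~\cite{BHKK10}, for up to six colors~\cite{Zam21}, and, by independent work of Pratt~\cite{Pra26} and Zamir, for every fixed number of colors. For an unrestricted number of colors, a base below~$2$ follows from the asymptotic rank conjecture~\cite{BCHKP25}. The best unconditional bound that we know from the literature is $2^cc^{O(1)}$~\cite{BHK09}.

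Preprints by Anthropic and by OpenAI from October 2026 refute the Exponential Time Hypothesis. Gaspers~\cite{Gas26} extends their result to constraints with values in a ring. Subexponential algorithms have followed for covering by sets of size $o(\log c)$~\cite{CMZ26,KKN26}, and for the chromatic number in terms of the number of edges~\cite{Gas26}. These results do not cover our setting, where the graph may be dense and there may be, say, $c^{1/3}$ parts of size $c^{2/3}$.

\subsection{The model}

We use the model of~\cite{BKNSW16}. A directed \emph{citation graph} $D=(V,A)$ has an arc $(u,v)$ if article~$u$ cites article~$v$. The profile is a set $W\subseteq V$, and merging produces a partition of~$W$. Each part must be a clique in the undirected \emph{compatibility graph} $G=(V,E)$. The citations of a part~$P$ are counted by one of the measures
\[
\scites(P)=\sum_{v\in P}\deg^{\rm in}_D(v),\qquad
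\ucites(P)=\Bigl|\bigcup_{v\in P}N^{\rm in}_D(v)\Bigr|.
\]
The first is due to de Keijzer and Apt. The second is the one that van Bevern et al.\ observed on Google Scholar.

\begin{quote}
\hindM$(\mu)$\\
\textbf{Input:} Graphs $D$ and $G$, a profile $W$, and an integer $h\ge1$.\\
\textbf{Question:} Can $W$ be partitioned into cliques of $G$ so that at least $h$ parts $P$ satisfy $\mu(P)\ge h$?
\end{quote}
We write $n=|V|$ and $m=|A|+|E|$.

\subsection{Our results}

Table~\ref{tab:res} lists the bounds. The new result is the one for $\scites$. The bound for $\ucites$ is a routine application of known methods. All algorithms are deterministic and use space exponential in~$c$.

\begin{table}[ht]
\centering
\caption{Running times for components of size at most $c$, omitting a factor $O(n+m)$.}
\label{tab:res}
\medskip
\begin{tabular}{lll}
\toprule
 & $\scites$ & $\ucites$\\
\midrule
Van Bevern et al.~\cite{BKNSW16} & $3^c$ & $3^c$\\
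Subset convolution (Proposition~\ref{prop:base}) & $2^cc^{O(1)}$ & $2^cc^{O(1)}$\\
Theorem~\ref{thm:main} & $2^{c-\Omega(c^{2/5}/\log^8c)}$ & \\
\bottomrule
\end{tabular}
\end{table}

The idea is to order the parts of an optimal solution so that every prefix containing about half of the articles fails a statistical test that almost all sets pass. If many pairs of articles are incompatible, the test counts how many selected incompatible pairs are separated. If few are, we predict the solution from a small sample and test for correlation with the prediction. Very large parts need a separate algebraic argument.

\subsection{Preliminaries}

Logarithms are binary. For a vector $g$ indexed by a $c$-element set~$U$, let $g(X)=\sum_{v\in X}g_v$. The \emph{sign vector} of $X\subseteq U$ is $+1$ on~$X$ and $-1$ elsewhere. We denote the sign vectors of $X,X',Y$ by $x,x',y$.

Let $y$ be a uniformly random sign vector, let $g\ne0$, and let $M\neq0$ be a symmetric matrix with zero diagonal. The inequalities of Hoeffding and of Hanson and Wright (see~\cite{RV13}) state that, for all $\sigma,\tau>0$,
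\begin{align}
\Pr\bigl[\langle g,y\rangle\ge2\sqrt\sigma\,\|g\|_2\bigr]&\le e^{-2\sigma},\label{eq:hoef}\\
\Pr\bigl[|y^TMy|\ge\tau\bigr]&\le2\exp\bigl(-c_0\min\{\tau^2/\|M\|_F^2,\ \tau/\|M\|\}\bigr).\label{eq:hw}
\end{align}
Here $c_0>0$ is an absolute constant, and $\|M\|_F$ and $\|M\|$ are the Frobenius and operator norms.

For a function $f$ on $2^U$, let $\hat f(Y)=\sum_{X\subseteq Y}f(X)$. Fast subset convolution~\cite{BHKK07} rests on the identity
\begin{equation}\label{eq:conv}
\sum_{X\cup P=Y}f(X)\,p(P)=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}\hat f(Y')\,\hat p(Y').
\end{equation}
Fixing $|X|$ and $|P|$ and taking $|Y|=|X|+|P|$ makes the unions disjoint. Yates's algorithm computes $\hat f$, or the inverse transform, in $c$ passes. The pass for $v\in U$ adds the entry at $Y\setminus\{v\}$ to the entry at each $Y\ni v$, or subtracts it. Only subsets of~$Y$ are consulted. Hence, on a family $\cD$ that is closed under taking subsets, a convolution costs $|\cD|c^{O(1)}$ ring operations (compare~\cite{BHKK10}).

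\section{Components of bounded size}\label{sec:main}

In this section, we state the main theorem and reduce it to three lemmas, which deal with small, medium, and large parts.

\begin{theorem}\label{thm:main}
If every component of the compatibility graph has at most $c$ vertices, then \hindM$(\scites)$ can be solved deterministically in $2^{c-\Omega(c^{2/5}/\log^8c)}\cdot(n+m)$ time.
\end{theorem}

We pass to the complement of a component and solve a more general problem.

\begin{quote}
\textsc{Conflict Partition}\\
\textbf{Input:} A graph $H$ on a $c$-element set $U$, positive integer weights $w$ on~$U$, and a function $\varphi\colon\{0,\dots,w(U)\}\to\{-c,\dots,c\}$ with $\varphi(0)=0$.\\
\textbf{Task:} Compute $\opt(U)$, where $\opt(X)$ is the maximum \emph{value} $\sum_P\varphi(w(P))$ of a partition of $X$ into independent sets~$P$ of~$H$.
\end{quote}

\begin{theorem}\label{thm:core}
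If $w(U)\le2^{c^{2/5}}$, then \textsc{Conflict Partition} can be solved deterministically in $2^{c-\Omega(c^{2/5}/\log^8c)}$ time.
\end{theorem}

Taking unit weights and $\varphi=-1$ on all positive arguments gives the following.

\begin{corollary}
The chromatic number of a $c$-vertex graph can be computed deterministically in $2^{c-\Omega(c^{2/5}/\log^8c)}$ time.
\end{corollary}

We first record what the standard method gives.

\begin{proposition}\label{prop:base}
For a given family $\cD\subseteq 2^U$ closed under taking subsets, all values $\opt(X)$ with $X\in\cD$ can be computed in $|\cD|c^{O(1)}$ time. Moreover, for components of size at most~$c$, \hindM$(\mu)$ can be solved in $2^cc^{O(1)}(n+m)$ time for $\mu\in\{\scites,\ucites\}$.
\end{proposition}

\begin{proof}
Maintain the pairs $(X,\nu)$ for which $X\in\cD$ is known to have a partition of value~$\nu$, starting with $(\emptyset,0)$. One further part can be added by using~\eqref{eq:conv} for each combination of sizes and values. After $c$ rounds, all pairs have been found.

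As shown in~\cite{BKNSW16}, for both measures one may maximize the number of parts with $\mu(P)\ge h$ separately in each component of $G[W]$. All values $\mu(P)$ can be tabulated in $2^cc^{O(1)}(n+m)$ time, and then the same rounds apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:core}]
Uncited articles can remain unmerged. Let $U$ be the set of cited articles in one component of $G[W]$, and let $c'=|U|$. Let $H$ be the complement of $G[U]$, and let $w$ be the citation counts. Put $\varphi(z)=1$ if $z\ge h$ and $\varphi(z)=0$ otherwise.

If $w(U)\le2^{c'^{2/5}}$, apply Theorem~\ref{thm:core}. Otherwise, Proposition~\ref{prop:base} computes $\opt(U)$ in time
\[
2^{c'}c'^{O(1)}=O\bigl(2^{c'-c'^{2/5}/2}\cdot w(U)\bigr).
\]
Both exponents increase with $c'$ once $c'$ is large. There are at most $n$ components, and their weights sum to at most~$m$. We accept if the values $\opt(U)$ sum to at least~$h$.
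\end{proof}

The rest of the paper proves Theorem~\ref{thm:core}. Let $K$ be a sufficiently large absolute constant that is a power of two. We may assume that $c$ is large compared to~$K$. Let $s$ be the largest power of two not exceeding $c^{2/5}/\log^8c$.

Order $U$ arbitrarily and describe partitions by labelings $U\to\{1,\dots,c\}$. Let $\chi$ be the lexicographically first labeling that describes an optimal partition, and let $\cP$ be that partition. From now on, a \emph{part} is a member of~$\cP$, and a \emph{cut} is a union of parts. A \emph{scale} is a power of two $k\in[K,s]$ such that the parts with more than $c/k$ elements together cover at most $c/50$ elements.

A \emph{procedure} is an algorithm that always returns a lower bound on $\opt(U)$, possibly $-\infty$. It \emph{succeeds} if it returns $\opt(U)$. Procedures have no access to~$\cP$.

\begin{lemma}\label{lem:small}
There is a procedure with running time $2^{c-\Omega(s)}$ that succeeds if $s$ is a scale.
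\end{lemma}

\begin{lemma}\label{lem:medium}
There is a procedure that, given a power of two $k\in[K,s]$, runs in $2^{c-\Omega(s)}$ time and succeeds if $k$ is a scale and the parts with size in $(c/(2k),c/k]$ cover at least $c/\log^2k$ elements.
\end{lemma}

\begin{lemma}\label{lem:large}
There is a procedure with running time $2^{c-\Omega(c)}$ that succeeds if the parts with more than $c/K$ elements cover at least $c/100$ elements.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Run the three procedures, the second for every~$k$, and return the largest output. Suppose that the condition of Lemma~\ref{lem:large} fails. Let $k$ be the least power of two in $[K,s)$ such that the parts with size in $(c/(2k),c/k]$ cover at least $c/\log^2k$ elements. If there is none, let $k=s$. The parts with more than $c/k$ elements cover at most $c/100+\sum_{j\ge\log K}c/j^2\le c/50$ elements. So $k$ is a scale, and Lemma~\ref{lem:medium} or Lemma~\ref{lem:small} applies.
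\end{proof}

\section{Dynamic programming on few subsets}\label{sec:corridor}

In this section, we turn statistical tests into procedures and prove Lemma~\ref{lem:small}. Split $U$ into three sets $U_1,U_2,U_3$ whose sizes differ by at most one. A \emph{corridor} is a family $\cE\subseteq2^U$ such that, for some~$i$, membership of~$X$ does not depend on $X\cap U_i$. It is given by a table on the subsets of $U\setminus U_i$.

Let $\omega$ be nonnegative integer weights on $U$ with $\omega(U)\le c^{O(1)}$, and let $\rho\ge0$. A set $X$ is \emph{deep} if $\cE$ contains every $Y\supseteq X$ with $\omega(Y\setminus X)\le\rho$.

\begin{lemma}\label{lem:corridor}
Given $\cE,\omega,\rho$, and a family $\cD$ closed under taking subsets, there is a procedure with running time $(|\cD|+|\cE|+2^{2c/3})c^{O(1)}$ that succeeds in the following situation. The set $U$ is the disjoint union of cuts $L,R\in\cD$ and parts $P_1,\dots,P_r$, and for every~$j$ we have $|P_j|\le c/50$, $\omega(P_j)\le\rho$, and $L\cup P_1\cup\dots\cup P_{j-1}$ is deep.
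\end{lemma}

\begin{proof}
Dynamic programming over the subsets of $U\setminus U_i$ gives, for each set, the least weight that must be added to leave~$\cE$. This identifies the deep sets.

We maintain pairs $(X,\nu)$ such that $X$ has a partition of value~$\nu$. We start with the pairs $(X,\opt(X))$ for $X\in\cD$, computed by Proposition~\ref{prop:base}. In each of $c$ rounds, we go through all relevant integers $a,\alpha,\nu,a',\nu'$ with $a'\le c/50$. Let $f$ indicate the deep sets $X$ with $|X|=a$ and $\omega(X)=\alpha$ for which $(X,\nu)$ is known. Let $p$ indicate the independent sets $P$ with $|P|=a'$ and $\varphi(w(P))=\nu'$. We evaluate~\eqref{eq:conv} for all $Y$ with $\omega(Y)\le\alpha+\rho$. If the result is positive and $|Y|=a+a'$, we record $(Y,\nu+\nu')$.

At the end, we return the maximum of $\nu+\opt(U\setminus X)$ over the known pairs with $U\setminus X\in\cD$. All recorded pairs are valid. In the stated situation, round~$j$ adds the part~$P_j$, so the procedure succeeds.

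It remains to bound the time. Consider Yates's algorithm for $\hat f$ and for the inverse transform of $\hat f\hat p$, on the sets of weight at most $\alpha+\rho$. At every stage, an entry can be nonzero only if its index contains some $X$ with $f(X)=1$. Since $X$ is deep, that index lies in~$\cE$. So it is enough to store the entries indexed by~$\cE$.

To obtain $\hat p$ on $\cE$, consider each $Y_0\subseteq U\setminus U_i$ that belongs to~$\cE$. There are at most $2^{c/7}\le2^{|U_i|}$ sets $P$ with $p(P)=1$. Tally those with $P\setminus U_i\subseteq Y_0$ according to $P\cap U_i$, and run Yates's algorithm on~$U_i$. This takes $2^{|U_i|}c^{O(1)}$ time per~$Y_0$, and thus $|\cE|c^{O(1)}$ time in total.
\end{proof}

Now fix a power of two $k\in[K,s]$. Let $T\subseteq U$ with $|T|\ge c/2$, and let $1\le\sigma\le c/10$. We write $\Search(\cE,\omega,T,\sigma)$ for the procedure of Lemma~\ref{lem:corridor} with
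\[
\rho=100\,\omega(U)/k,\qquad \cD=\bigl\{X:|X\cap T|\le|T|/2-\sqrt{\sigma c}\bigr\}.
\]
By~\eqref{eq:hoef}, $|\cD|\le2^{c-\sigma}$. So \Search{} takes $2^{c-\sigma}c^{O(1)}$ time whenever $|\cE|\le2^{c-\sigma}$.

Call a part \emph{eligible} if it has at most $c/k$ elements and $\omega$-weight at most~$\rho$. A \emph{window} for a cut $X$ is a union $Z$ of eligible parts such that $X\setminus Z$ and $U\setminus(X\cup Z)$ lie in~$\cD$. By Lemma~\ref{lem:corridor},
\begin{equation}\label{eq:succ}
\text{\Search{} succeeds if all cuts that agree with $X$ outside a window $Z$ for $X$ are deep.}
\end{equation}

\begin{lemma}\label{lem:window}
Let $k$ be a scale, and let $X$ be a cut with
\[
\gamma:=1/k+\sqrt{\sigma/c}+|x(T)|/c\le10^{-3}.
\]
Include each eligible part in $Z$ independently with probability $100\gamma$. Then $Z$ is a window for~$X$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
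Fewer than $k/100$ parts have weight above~$\rho$. So the ineligible parts cover at most $c/50+c/100$ elements, and the eligible parts inside $X$ contain at least $c/5$ elements of~$T$. Thus $|X\cap Z\cap T|$ has mean $\lambda\ge20\gamma c$ and variance at most $\lambda c/k\le\lambda^2/20$. By Chebyshev's inequality, it is below $\gamma c$ with probability less than $1/16$. Otherwise,
\[
|(X\setminus Z)\cap T|\le|T|/2+|x(T)|/2-\gamma c\le|T|/2-\sqrt{\sigma c}.
\]
The same argument applies to $U\setminus X$.
\end{proof}

Our first tests are linear. The vectors $g$ below are nonzero and rational, with polynomial bit length.

\begin{lemma}\label{lem:linear}
Let $C_0=10^4$. There is a procedure $\Lin(g,T,\sigma)$ with running time $2^{c-\sigma}c^{O(1)}$ that succeeds if $k$ is a scale and some cut $X$ satisfies
\[
\langle g,x\rangle>C_0\Lambda,\qquad\text{where }\Lambda=\sqrt\sigma\,\|g\|_2+\bigl(1/k+|x(T)|/c\bigr)\|g\|_1 .
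\]
\end{lemma}

\begin{proof}
Let $\omega_v=\lceil c|g_v|/\|g\|_1\rceil$, so that $\omega(U)\le2c$. Let $g^i$ agree with $g$ on $U_i$ and be zero elsewhere. For $i=1,2,3$, run \Search{} with the corridor
\[
\cE_i=\bigl\{Y:\langle g^i,y\rangle\ge2\sqrt\sigma\,\|g\|_2\bigr\}.
\]
By~\eqref{eq:hoef}, $|\cE_i|\le2^{c-\sigma}$.

Let $X$ be as stated, and choose $i$ with $\langle g^i,x\rangle>C_0\Lambda/3$. Since $\|g\|_1\le\sqrt c\,\|g\|_2$, the number $\gamma$ of Lemma~\ref{lem:window} satisfies $\gamma\|g\|_1\le\Lambda<\|g\|_1/C_0$. By that lemma and Markov's inequality, $X$ has a window $Z$ with $\omega(Z)\le800\gamma c$. Also, $\rho\le200\gamma c$.

Suppose that $Y$ arises from $X$ by changes inside~$Z$, followed by adding weight at most~$\rho$. Then
\[
\langle g^i,y\rangle\ge\langle g^i,x\rangle-2000\gamma\|g\|_1\ge2\Lambda,
\]
so $Y\in\cE_i$. The claim follows from~\eqref{eq:succ}.
\end{proof}

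The \emph{discrepancy} of $g$ measures how unevenly it is spread over the parts:
\[
\disc(g)=\sum_{P\in\cP}\bigl|g(P)-g(U)|P|/c\bigr|.
\]

\begin{lemma}\label{lem:disc}
Let $C_1=13C_0$. If $k$ is a scale and $\disc(g)>C_1(\sqrt\sigma\,\|g\|_2+\|g\|_1/k)$, then $\Lin(g,U,\sigma)$ succeeds.
\end{lemma}

\begin{proof}
Let $d_P=g(P)-g(U)|P|/c$, and let $\epsilon_P\in\{\pm1\}$ be its sign. Put $\xi_P=\epsilon_P$ if $|P|>c/k$, and $\xi_P=\lambda+\epsilon_P/4$ otherwise. Choose $\lambda$ so that $\sum_P\xi_P|P|=0$. As $k$ is a scale, $|\lambda|\le1/2$. Since the $d_P$ sum to zero,
\[
\sum_P\xi_Pd_P=\sum_P(\xi_P-\lambda)d_P\ge\disc(g)/4 .
\]
Keep $\xi_P$ fixed for $|P|>c/k$, and maximize the left side subject to $\xi_P\in[-1,1]$ and $\sum_P\xi_P|P|=0$. An optimal vertex of this polytope has at most one coordinate outside $\{\pm1\}$. Round that coordinate in the direction that does not decrease the sum. This gives a cut $X$ with $|x(U)|\le2c/k$ and $\langle g,x\rangle\ge\disc(g)/4-2\|g\|_1/k$. Now apply Lemma~\ref{lem:linear}.
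\end{proof}

The case of small parts follows. The underlying idea, to place the parts that meet a fixed set first, is due to Koivisto~\cite{Koi09}.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $k=s$ and $\sigma=s/(32C_1^2)$. Arrange $U$ on a cycle. For each of the $c$ intervals $J$ of length $s/2$, run $\Lin(\mathbf 1_J,U,\sigma)$.

If $s$ is a scale, then some $J$ has at least $0.98|J|$ elements in parts of size at most $c/s$. At most $s/2$ such parts meet~$J$, and they cover at most $c/2$ elements. Hence $\disc(\mathbf 1_J)\ge0.48|J|$. The threshold in Lemma~\ref{lem:disc} is only $|J|/4+C_1/2$.
\end{proof}

\section{Merged articles of medium size}\label{sec:medium}

In this section, we prove Lemma~\ref{lem:medium}. We describe several calls to the procedures of Section~\ref{sec:corridor} and show that one of them succeeds under the hypothesis of the lemma. Put
\[
\ell=\log^2k,\qquad\Delta=\lceil\sqrt k\,\rceil,\qquad\Gamma=\Delta^2\ell^4,\qquad\sigma=\Bigl\lceil\frac{c}{k^{3/2}\ell^9}\Bigr\rceil .
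\]
Since $k\le s$, we have $\sigma\ge c^{2/5}/\log^6c\ge s$. The calls will take $2^{c-\sigma/2}c^{O(1)}$ time in total. The notation $o(\cdot)$ in this section refers to $k\to\infty$, uniformly over all instances with $k\le s$. We choose $K$ so large that the resulting inequalities hold for all $k\ge K$.

Call a part \emph{medium} if its size lies in $(c/(2k),c/k]$. There are fewer than $2k$ medium parts, and they cover at least $c/\ell$ elements.

We first select some edges of $H$ as arcs. Go through the vertices $v$ in order. If $v$ has at least $\Delta$ neighbors whose current indegree is below~$\Gamma$, then add arcs from $v$ to $\Delta$ of them. Let $T$ be the set of vertices that obtain outgoing arcs. Let $B$ be the set of vertices with final indegree~$\Gamma$, and let $I=U\setminus(T\cup B)$. Then
\begin{equation}\label{eq:B}
|B|\le c/(\Delta\ell^4),\quad\text{and every $v\in I$ has fewer than $\Delta$ neighbors outside $B$.}
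\end{equation}
The two ends of an arc lie in different parts, because parts are independent.

Let $\iota$ be the vector of indegrees. Then $\|\iota\|_1\le c\Delta$ and $\|\iota\|_2^2\le\Gamma c\Delta$. Note also that
\begin{equation}\label{eq:sG}
\sigma\Gamma=O\bigl(c\Delta/(k\ell^5)\bigr).
\end{equation}
We run $\Lin(g,U,\sigma)$ for each nonzero $g\in\{\mathbf 1_T,\mathbf 1_I,\iota\}$. If none of these calls succeeds, then Lemma~\ref{lem:disc} gives
\begin{equation}\label{eq:unif}
\disc(\mathbf 1_T)=o(c/\ell),\qquad\disc(\mathbf 1_I)=o(c/\ell),\qquad\disc(\iota)=o(c\Delta/\ell).
\end{equation}
We assume~\eqref{eq:unif} from now on, and distinguish two cases by the size of~$T$.

\subsection{Few conflicts}

Suppose that $|T|<c/2$, so that $|I|\ge c/3$. We construct a vector of large discrepancy that has a short description. We use that a lexicographically first solution has few possible restrictions to small sets, an idea that Koana, Kumabe, and Nederlof~\cite{KKN26} use for \textsc{Set Cover}. We combine it with the halving algorithm from learning theory (see~\cite{Lit88}).

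\paragraph{Free vertices}
By~\eqref{eq:unif}, the medium parts contain at least $c/(4\ell)$ vertices of~$I$. Distribute the medium parts into $q=2\Delta$ groups. A vertex of $I$ in a medium part is \emph{free} if it has no neighbor outside $B$ in any part of the same group. For a uniformly random distribution, each such vertex is free with probability at least $1/2$, by~\eqref{eq:B}. Fix a distribution with at least $c/(8\ell)$ free vertices.

Consider a group whose set $F$ of free vertices is nonempty. Let $S$ be the set of $\chi$-labels of its parts. For $Y\subseteq U$, a labeling $\psi\colon Y\to S$ is \emph{admissible} if no $v\in Y$ has a neighbor $u\in B$ with $\chi(u)=\psi(v)$. Its \emph{loads} are the numbers $w(\psi^{-1}(j))$ for $j\in S$. It is \emph{canonical} if it is the lexicographically first admissible labeling of $Y$ with these loads. Each $Y$ has at most $(w(U)+1)^{|S|}$ canonical labelings.

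We claim that $\chi|_Y$ is canonical for every $Y\subseteq F$. It is certainly admissible. Replace it inside $\chi$ by any admissible $\psi$ with the same loads. This preserves the weight of every label class, and so preserves the value. The classes also remain independent. Indeed, suppose that $v\in Y$ and a neighbor $u$ receive the same label. If $u\in B$, then $u\notin Y$, and $\psi$ is not admissible. If $u\notin B$, then $\chi(u)\in S$ whether or not $u\in Y$, and $v$ is not free. The claim now follows from the choice of~$\chi$.

\paragraph{Predicting labels}
Draw $v_1,\dots,v_r$ independently and uniformly from~$F$, where $r=\lceil2|S|\log(w(U)+1)\rceil$. Predict the label of $v_t$ by a plurality vote among the canonical labelings of $\{v_1,\dots,v_r\}$ that agree with $\chi$ on $v_1,\dots,v_{t-1}$. Break ties, including empty votes, in favor of the smallest label.

Each wrong prediction at least halves the number of voters, and the restriction of $\chi$ always remains a voter. So at most $r/2$ predictions are wrong. By averaging, we can fix $t$ and all $v_j$ with $j\ne t$ so that the prediction at step~$t$ is correct for at least half of the choices $v_t\in F$. For every $v\in U$, let $\pi(v)\in S$ be the prediction made when $v_t=v$.

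We obtain one such predictor $\pi$ for each group that has free vertices. In total, at least $c/(16\ell)$ pairs $(\pi,v)$ satisfy $\pi(v)=\chi(v)$.

\paragraph{The test}
Give each medium part $P$ an independent uniform sign $\epsilon_P$, and identify parts with their labels. Define $g_v=\sum_\pi\epsilon_{\pi(v)}$. Different predictors use disjoint sets of labels, so $\E\|g\|_2^2\le qc$. Also, $\|g\|_1\le qc$. Summing over the medium parts, we get
\[
\E\disc(g)\ge\E\sum_P\epsilon_P\bigl(g(P)-g(U)|P|/c\bigr)\ge\frac c{16\ell}-\frac{qc}k .
\]
Let $\sigma'=\lceil c/(\Delta\ell^3)\rceil\ge\sigma$. Both $\sqrt{\sigma'qc}$ and $qc/k$ are $o(c/\ell)$. Therefore,
\[
\E\bigl[\disc(g)-C_1\bigl(\sqrt{\sigma'}\|g\|_2+\|g\|_1/k\bigr)\bigr]>0 .
\]
By Lemma~\ref{lem:disc}, $\Lin(g,U,\sigma')$ succeeds for some choice of signs.

The vector $g$ is determined by two pieces of data. The first consists of the labels, groups, and signs of the medium parts, together with the indices~$t$ and the labeled samples. It takes $O(kc^{2/5}\log c)$ bits. This is $O(\sigma'/\log^5c)$, since $k^{3/2}\le c^{3/5}/\log^{12}c$ and $\ell\le\log^2c$. The second says, for each vertex of~$B$, which medium part contains it, if any. It takes $O(|B|\log k)=o(\sigma')$ bits.

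So $g$ has a description of length at most $\sigma'/2$. From a description, one computes $g$ in $2^{O(\sigma')}c^{O(1)}$ time by listing all labelings of each sample. We run $\Lin(g,U,\sigma')$ for every description of this length or less. This takes $2^{c-\sigma'/2}c^{O(1)}$ time and settles the case $|T|<c/2$.

\subsection{Many conflicts}

Suppose that $|T|\ge c/2$. For $x\in[-1,1]^U$, let $Q(x)=\sum x_vx_u$, where the sum is over all arcs $(v,u)$. We first find a nearly balanced cut that separates noticeably more than half of the arcs. The proof uses a martingale in the style of list-sequential sampling~\cite{BT08}, followed by pipage rounding~\cite{AS04}.

\begin{lemma}\label{lem:bias}
Under the assumptions of this subsection, there is a cut $X$ with $|x(T)|\le2c/k$ and $Q(x)\le-c\Delta/(360k\ell)$.
\end{lemma}

\begin{proof}
Let $Y$ be any cut. By~\eqref{eq:unif}, the fraction of arcs with tail in~$Y$ and the fraction with head in~$Y$ are both $|Y|/c\pm o(1/\ell)$. The first of these fractions equals $|Y\cap T|/|T|$.

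Let $Y_1$ be the union of the parts with $|P\cap T|>c/k$. Let $Y_2$ be the union of the medium parts with $|P\cap T|\ge|P|/4$, and let $Y_3$ be the union of the other medium parts. Since $|Y_3\cap T|/|T|\le|Y_3|/(2c)$, we have $|Y_3|=o(c/\ell)$. Call an arc \emph{good} if its head is in $Y_1\cup Y_2$ and its tail is outside~$Y_1$. The fraction of good arcs is at least $|Y_2|/c-o(1/\ell)\ge1/(2\ell)$.

Let $a_P=|P\cap T|/|T|$ be the \emph{mass} of~$P$. Declare the parts in $Y_1$ \emph{early}; their total mass is at most $1/25$. Declare each other part early independently with probability $1/10$, and \emph{late} otherwise. These other parts have mass at most $2/k$ each. So, by Chebyshev's inequality, the early mass is at most $1/4$ with probability $1-o(1)$. Each good arc leads from a late to an early part with probability at least $0.09$. We can thus fix a choice with early mass at most $1/4$ in which at least $|T|\Delta/(40\ell)$ good arcs lead from late to early parts. The head of each of these arcs lies in a part of mass at least $c/(8k|T|)$.

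Number the early parts $1,\dots,p$ so that $a_1\ge\dots\ge a_p$. Put $r_i=1-a_1-\dots-a_i$ and $b_i=a_i/r_i$. Start with $\theta_0=0$. For $i=1,\dots,p$, choose $\xi_i\in\{\pm1\}$ with conditional mean $\theta_{i-1}$, and set
\[
\theta_i=-\frac{a_1\xi_1+\dots+a_i\xi_i}{r_i}=\theta_{i-1}-b_i(\xi_i-\theta_{i-1}).
\]
Then $|\theta_i|\le1/3$, and the $\theta_i$ form a martingale. Write $\theta=\theta_p$ and $e_i=1-\E\theta_{i-1}^2\ge8/9$. The recurrence gives
\[
e_{i+1}=e_i(1-b_i^2),\qquad\kappa_i:=\E[\xi_i\theta_i]=1-e_i(1+b_i).
\]
The sequence $\kappa_i$ is nondecreasing, because
\[
\frac{1-\kappa_{i+1}}{1-\kappa_i}=(1-b_i)(1+b_{i+1})=\frac{r_i-a_i}{r_i-a_{i+1}}\le1 .
\]
By the martingale property, for $i\ne j$,
\begin{equation}\label{eq:cov}
\E[\xi_i\theta]=\kappa_i,\qquad\E[\xi_i\xi_j]=\kappa_{\min\{i,j\}},\qquad\E\theta^2\ge1-e_j\ge\kappa_j+\tfrac89a_j .
\end{equation}

Let $x$ equal $\xi_i$ on the $i$th early part and $\theta$ on all late parts. Then $x(T)=0$. Every vertex of $T$ has outdegree exactly~$\Delta$, so
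\[
Q(x)=\sum_{(v,u)}x_v(x_u-\theta).
\]
We bound each term using~\eqref{eq:cov}. An arc with a late head contributes zero. An arc from early part~$i$ to early part~$j$ contributes $\kappa_{\min\{i,j\}}-\kappa_i\le0$ in expectation. An arc from a late part to early part~$j$ contributes $\kappa_j-\E\theta^2\le-\frac89a_j$ in expectation. Hence some outcome satisfies
\[
Q(x)\le-\frac89\cdot\frac c{8k|T|}\cdot\frac{|T|\Delta}{40\ell}=-\frac{c\Delta}{360k\ell}.
\]

It remains to round the late parts. As a function of the values of the parts, $Q$ is multilinear with nonnegative coefficients. Suppose that two parts $P,P'$ of positive mass have values in $(-1,1)$. Moving these values in the direction $\pm(a_{P'},-a_P)$ preserves $x(T)$, and $Q$ is concave along this line. So we can move until one value reaches $\pm1$, without increasing~$Q$. Repeat this until at most one fractional part has positive mass. Then round the remaining parts one at a time, using that $Q$ is affine in each value. This last step changes $x(T)$ by at most $2c/k$.
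\end{proof}

\paragraph{The quadratic test}
Divide the arcs into nine classes according to which of $U_1,U_2,U_3$ contain the tail and the head. We carry out the following for each nonempty class. Let $M$ be the adjacency matrix of the class plus its transpose. Its entries are at most~$2$, its row sums are at most $2\Gamma$, and its rows and columns vanish on some~$U_i$. Put
\[
\tau=\frac{c\Delta}{k\ell^2},\qquad\omega_v=\Delta+\sum_uM_{uv}.
\]
Then $\omega(U)\le3c\Delta$, so $\rho\le300\ell^2\tau$. By Lemma~\ref{lem:bias}, one of the classes satisfies $x^TMx\le-2\tau$ for the cut $X$ found there. We have to show that this bias survives small changes to~$X$. For that, we control the entries of $Mx$ by linear tests.

Let $M_v$ denote row $v$ of~$M$, and let $t=\lceil\sigma/\ell\rceil$. Let $\cL$ consist of all vectors
\[
g=\frac1t\sum_{j=1}^t\pm\frac{M_{v_j}}{\omega_{v_j}}\qquad(v_1,\dots,v_t\in U).
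\]
They satisfy $\|g\|_1\le1$. Counting multisets gives $|\cL|\le(3ec/t)^t=2^{O(t\log k)}\le2^{\sigma/2}$. Call a set $Y$ \emph{calm} if
\[
\langle g,y\rangle\le C_0\sqrt\sigma\,\|g\|_2+k^{-1/4}\qquad\text{for all }g\in\cL .
\]

\begin{lemma}\label{lem:calm}
If $Y$ is calm and $J\subseteq U$, then
\[
\sum_{v\in J}|(My)_v|=O\Bigl(\sqrt\ell\,k^{-1/4}\,\omega(J)+\sqrt{\sigma\Gamma\,\omega(J)}\Bigr).
\]
In particular, $\|My\|_1=O(\sqrt\ell\,k^{-1/4}c\Delta)$, and the sum is $o(\tau)$ if $\omega(J)\le\rho$.
\end{lemma}

\begin{proof}
Let $J\neq\emptyset$. Choose $g\in\cL$ at random by drawing each $v_j$ independently from~$J$, with probability proportional to~$\omega$, and giving it the sign of $(My)_{v_j}$. Then
\[
\E\langle g,y\rangle=\frac1{\omega(J)}\sum_{v\in J}|(My)_v| .
\]
Each vector $M_v/\omega_v$ has squared Euclidean norm at most $2/\Delta$. The mean $\E g$ has $1$-norm at most~$1$ and entries of absolute value at most $2\Gamma/\omega(J)$. Therefore,
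\[
\E\|g\|_2^2\le\frac2{t\Delta}+\frac{2\Gamma}{\omega(J)} .
\]
Taking expectations in the definition of calmness proves the bound. The two special cases follow from~\eqref{eq:sG}, which says that $\sigma\Gamma=O(\tau/\ell^3)$.
\end{proof}

We run $\Lin(g,T,\sigma)$ for every nonzero $g\in\cL$. We also run $\Search(\cE,\omega,T,\sigma)$ with
\[
\cE=\bigl\{Y:Y\text{ is not calm, or }y^TMy\le-\tau\bigr\}.
\]
This is a corridor, and its table can be computed in $2^{2c/3}|\cL|c^{O(1)}$ time. By~\eqref{eq:hoef}, the fraction of sets that are not calm is at most $2^{\sigma/2}e^{-2\sigma}$. Moreover, $\|M\|_F^2\le4c\Delta$ and $\|M\|\le2\Gamma$, so
\[
\min\Bigl\{\frac{\tau^2}{\|M\|_F^2},\frac\tau{\|M\|}\Bigr\}=\Omega\Bigl(\frac c{k^{3/2}\ell^6}\Bigr)=\Omega(\ell^3\sigma).
\]
With~\eqref{eq:hw}, this gives $|\cE|\le2^{c-\sigma}$. So all calls together take $2^{c-\sigma/2}c^{O(1)}$ time.

\paragraph{One of the calls succeeds}
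Consider the class with $x^TMx\le-2\tau$, and suppose that all calls to \Lin{} fail. By Lemma~\ref{lem:linear}, every cut $X'$ with $|x'(T)|\le c/\sqrt k$ is then calm. In particular, $X$ is calm.

Apply Lemma~\ref{lem:window} to~$X$, where $\gamma=O(k^{-3/4}\ell^{-9/2})$. The ends of an arc lie in different parts, so both fall into $Z$ with probability $O(\gamma^2)$. Three applications of Markov's inequality, each with failure probability at most $1/4$, give a window $Z$ with $|Z|=O(\gamma c)$ and
\[
\sum_{v\in Z}|(Mx)_v|=O(\gamma\|Mx\|_1)=O(\tau/\ell^2),\qquad
\sum_{u,v\in Z}M_{uv}=O(\gamma^2c\Delta)=o(\tau).
\]
Let $X'$ be a cut that agrees with $X$ outside~$Z$. Then $|x'(T)|=O(\gamma c)$, so $X'$ is calm. Furthermore,
\[
|x'^TMx'-x^TMx|\le4\sum_{v\in Z}|(Mx)_v|+4\sum_{u,v\in Z}M_{uv}=o(\tau).
\]
Now let $Y\supseteq X'$ be such that $J=Y\setminus X'$ has weight $\omega(J)\le\rho$. If $Y$ is not calm, then $Y\in\cE$. If $Y$ is calm, then Lemma~\ref{lem:calm} gives
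\[
|y^TMy-x'^TMx'|=|(y-x')^TM(y+x')|\le2\sum_{v\in J}\bigl(|(My)_v|+|(Mx')_v|\bigr)=o(\tau).
\]
So $y^TMy\le-\tau$, and again $Y\in\cE$. Thus $X'$ is deep, and \Search{} succeeds by~\eqref{eq:succ}. This completes the proof of Lemma~\ref{lem:medium}.\qed

\section{Large merged articles}\label{sec:large}

It remains to prove Lemma~\ref{lem:large}. We use two known results. The first is the sparsification lemma for formulas of width two.

\begin{theorem}[Impagliazzo, Paturi, and Zane~\cite{IPZ01}]\label{thm:ipz}
For every $\varepsilon>0$, there is a constant $b$ such that every 2-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\varepsilon N}$ 2-CNF formulas on the same variables, each with at most $bN$ clauses. The disjunction can be computed deterministically in $2^{\varepsilon N}N^{O(1)}$ time.
\end{theorem}

The second is the Boolean case of~\cite[Theorem~1]{Gas26}, in the model of computation described in Section~2.1 of that paper.

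\begin{theorem}[Gaspers~\cite{Gas26}]\label{thm:ring}
For every $\varepsilon>0$, there is a constant $C_\varepsilon\ge2$ with the following property. Let $f_1,\dots,f_r$ be functions with values in a commutative ring, where $f_j$ depends on a nonempty set $S_j$ of Boolean variables. Then the sum of $f_1\cdots f_r$ over all assignments to these variables can be computed deterministically with
\[
C_\varepsilon^{\max_j|S_j|}\cdot2^{\varepsilon\sum_j|S_j|}
\]
operations, plus a number linear in the size of the tables of the~$f_j$. The algorithm accesses the ring only by additions and multiplications, starting from $0$, $\pm1$, and values of the~$f_j$.
\end{theorem}

If the values are indeterminates, then recording the ring operations yields an arithmetic circuit. We use this circuit to express the large parts as a short sum of products whose two factors involve disjoint sets of articles.

\begin{proof}[Proof of Lemma~\ref{lem:large}]
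Let $Z$ be the union of the parts with more than $c/K$ elements. There are fewer than $K$ such parts, and $|Z|\ge c/100$. The other parts can be divided greedily into two cuts $L$ and $R$, each of size at most $0.496c$. Fix an absolute constant $\delta\in(0,1/100)$ such that every $u$-element set has at most $2^{(1-40\delta)u}$ subsets of size at most $0.497u$.

\emph{Formulas.}
For $v\in U$ and $1\le i\le K$, introduce a variable saying that $v$ has color~$i$. A 2-CNF formula expresses that each vertex has at most one color and that each color class is independent. By Theorem~\ref{thm:ipz}, we can replace it with at most $2^{\delta c}$ formulas of at most $bKc$ clauses each. We treat these separately. Put $\varepsilon=\delta/((2b+1)K)$, and choose a constant $t\ge3$ with $C_\varepsilon^{2K/t}\le2^\delta$.

\emph{Blocks.}
Cut $U$ into $O(\sqrt c)$ intervals of length at most $\sqrt c$. Try all ways of distributing the intervals into blocks $V_1,\dots,V_t$ with sizes in $[3c/(4t),2c/t]$. Call a set \emph{thin} if it contains at most a $0.497$ fraction of each block. By Chebyshev's inequality, a random distribution has such block sizes and makes $L$ and $R$ thin, with probability tending to one. The thin sets are closed under taking subsets, and there are at most $2^{(1-40\delta)c}$ of them. We compute $\opt$ on all of them by Proposition~\ref{prop:base}.

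We also try all values $w_{ij}$ for the weight of color~$i$ in block~$j$, and all values $\nu,\nu'$ for $\opt(L)$ and $\opt(R)$. As $w(U)\le2^{c^{2/5}}$, there are $2^{o(c)}$ choices in total.

For $Z'\subseteq U$, let $N(Z')$ count the satisfying assignments of the current formula that color exactly~$Z'$ and have the weights~$w_{ij}$. Let $f$ and $f'$ indicate the thin sets with $\opt$-value $\nu$ and $\nu'$, respectively. We will compute
\begin{equation}\label{eq:three}
\sum_{L'\uplus Z'\uplus R'=U}f(L')\,N(Z')\,f'(R').
\end{equation}
If this number is positive, then $U$ has a partition of value $\nu+\nu'+\sum_i\varphi(\sum_jw_{ij})$. We return the largest such value. For the choices that match~$\cP$, it equals $\opt(U)$. The number~\eqref{eq:three} is at most $2^{(K+1)c}$, so we do all arithmetic modulo $2^{(K+2)c}$.

\emph{A small circuit.}
Introduce indeterminates $z_{j,Y}$ for $Y\subseteq V_j$, and let
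\[
\Phi=\sum_{Z'\subseteq U}N(Z')\prod_{j=1}^tz_{j,Z'\cap V_j}.
\]
This is a sum of the kind in Theorem~\ref{thm:ring}. Take one $0/1$-valued function per clause, and one function per block. The function of block~$j$ is $z_{j,Y}$ if the colored vertices of $V_j$ form the set $Y$ and the colors have the weights~$w_{ij}$. If the weights differ, it is zero. Each function depends on at most $2Kc/t$ variables, and these numbers sum to at most $(2b+1)Kc$. So we obtain a circuit for $\Phi$ of size $2^{2\delta c}c^{O(1)}$.

\emph{Splitting the circuit.}
This step is standard (compare~\cite{Hya79,NW97}). For $J\subseteq\{1,\dots,t\}$, say that a monomial has \emph{type}~$J$ if it is a product of one indeterminate from each block in~$J$. Replace every gate by one gate per type, which computes the terms of that type. A product gate becomes a sum of products of gates with disjoint types. The size grows by a factor $O(3^t)$.

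Go through the gates whose type satisfies $t/3<|J|\le2t/3$. Suppose that such a gate currently computes~$\Psi$. Since multiplied types are disjoint, the output is an affine function of the value of this gate. Its coefficient $\Psi'$ has the complementary type. Record $\Psi\Psi'$, and set the gate to zero.

Afterwards, every gate with $|J|>2t/3$ computes zero. This follows by induction, since such a gate is not an indeterminate, and if it is a product, then one factor has a type of size more than $t/3$. So $\Phi$ is the sum of the $2^{2\delta c}c^{O(1)}$ recorded products.

For each product, let $U'=\bigcup_{j\in J}V_j$ and $U''=U\setminus U'$. Both sets have size between $c/4$ and $3c/4$. The coefficients of $\Psi$ and $\Psi'$ form functions $\psi$ on $2^{U'}$ and $\psi'$ on $2^{U''}$. A single coefficient is found by evaluating the current circuit with one indeterminate per relevant block set to one and all others set to zero. For $\psi'$, we take the difference between the outputs for the gate values one and zero. The two tables thus take $2^{3c/4+2\delta c}c^{O(1)}$ time.

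\emph{Evaluation.}
Write $*$ for convolution over disjoint unions. The contribution of one product to~\eqref{eq:three} is
\[
\sum_{X\subseteq U}(f*\psi)(X)\,(f'*\psi')(U\setminus X).
\]
Since $f$ is supported on thin sets, $(f*\psi)(X)$ vanishes unless $|X\cap U''|\le0.497|U''|$. There are at most $2^{(1-40\delta)|U''|}$ such choices of $X\cap U''$, and each requires one subset convolution on~$U'$. So we can list the nonzero values of $f*\psi$ in $2^{c-10\delta c}c^{O(1)}$ time. The same holds for $f'*\psi'$.

Summing over all products, formulas, and choices gives the running time $2^{c-7\delta c+o(c)}$.
\end{proof}

\section{Outlook}

The exponent $2/5$ comes from balancing two savings. Parts of size about $c/k$ let us save $\Omega(k)$ in the exponent by the argument of Lemma~\ref{lem:small}, and about $c/k^{3/2}$ by Lemma~\ref{lem:medium}. It would be interesting to improve either bound, and ultimately to reach $(2-\varepsilon)^c$. Our constants are very large, so the result is an asymptotic one.

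We do not know whether Theorem~\ref{thm:main} holds for $\ucites$. The proof uses additivity of citations in two places: to relabel free vertices without changing the value, and to distribute the weight of a large part over blocks. Overlapping sets of citing articles invalidate both steps.

\end{document}
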